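\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{How Much Can Momentum Accelerate SpiderSQN?\\
A Sharp $(n/\epsilon)^{2/3}$ Barrier for Fading Momentum\\ on Convex Sums of Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SpiderSQN-M combines the SPIDER gradient estimator, a damped L-BFGS direction and momentum. Its known guarantee is no better than the guarantee without momentum. We determine what momentum can achieve when the $n$ components are smooth and possibly nonconvex, but their average is convex. We study predetermined momentum schemes with fading memory, a class that contains the usual Nesterov and heavy-ball schemes. Every such scheme, run with SPIDER or SVRG and epochs of length at least two, needs $\Omega(n+(n/\epsilon)^{2/3})$ stochastic first-order oracle (SFO) calls to reach expected suboptimality $\epsilon$. This holds for all batch sizes and all scales of the step sizes, so the accelerated order $\epsilon^{-1/2}$ is out of reach. The hard instance is a scalar quadratic, and the bound extends to damped L-BFGS with mini-batch secant pairs and a fixed damping parameter. With the identity metric, we match the bound on all convex averages up to an additive $\cO(n\log n)$. If the curvatures of the components lie in $[-\ell,L]$ with $L/n\le\ell\le L$, both bounds scale as $(n\sqrt{L\ell}/\epsilon)^{2/3}$. Fading memory is the cause: a schedule that applies momentum only at full-gradient steps needs $\cO(n+n^{3/4}\sqrt{\log n/\epsilon})$ calls.
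\end{abstract}

\section{Introduction}
Our subject is the finite-sum problem
\begin{equation}
\min_{x\in\RR^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2, \tag{P}\label{P}
\end{equation}
with smooth components that need not be convex. Zhang, Huang, Deng and Huang \cite{zhang} proposed SpiderSQN for \eqref{P}. It feeds the recursive estimator of SARAH and SPIDER \cite{sarah,spider} into stochastic damped L-BFGS \cite{wang}. They give the SFO bound $\cO(n+n^{1/2}\epsilon^{-2})$ for finding an $\epsilon$-stationary point. They also study three momentum variants, called SpiderSQN-M, which are faster in their experiments but have the same bound.

On general nonconvex sums that order cannot be improved \cite{spider,peng}. A polynomial gain from momentum therefore needs more structure, and the classical choice is convexity of $f$. We add this hypothesis and keep the assumption of \cite{zhang} that each component is only smooth. Convex sums of nonconvex functions arise, for example, in eigenvector computation by shift-and-invert \cite{garber}.

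There is a concrete target. The fourth contribution listed in \cite{zhang} mentions the complexity $\cO(n^{1/2}\epsilon^{-1/2})$. No theorem there supports this figure, and it may be a misprint. It is, however, the optimal order for convex components \cite{ws}. Moreover, the momentum step of SpiderSQN-M is that of Ghadimi and Lan \cite{gl}, which attains $\epsilon^{-1/2}$ with exact gradients once its step sizes are enlarged. One would expect a retuned SpiderSQN-M to attain $\epsilon^{-1/2}$ too, perhaps with a worse power of $n$. We show that for momentum schemes of the usual kind the exponent itself changes.

\begin{enumerate}
\item We prove a lower bound for every predetermined momentum method with nonnegative weights (Theorem~\ref{thm:lower}). For fading schemes (Definition~\ref{def:fading}) it says that the expected error after $T$ calls is $\Omega(nT^{-3/2})$. Any fixed positive amount of negative curvature in the components forces this power of $T$.
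\item We give a fading schedule for SpiderSQN-M with the identity metric that matches the lower bound up to an additive $\cO(n\log n)$ calls (Theorem~\ref{thm:A}, Corollary~\ref{cor:tight}). The dependence on the curvature bounds $[-\ell,L]$ is sharp for $L/n\le\ell\le L$.
\item We give a non-fading schedule for the same iteration that recovers $\epsilon^{-1/2}$ (Theorem~\ref{thm:B}). So the restriction on schedules cannot be dropped.
\item We show that damped L-BFGS with mini-batch secant pairs does not remove the barrier, whatever its memory size (Corollary~\ref{cor:qn}).
\end{enumerate}
Table~\ref{tab} compares these bounds with known ones.

\begin{table}[t]
\centering\small
\caption{SFO complexity of reaching $\E f-f^*\le\epsilon$ for a convex average of $1$-smooth components, from distance at most $1$. SpiderSQN-M is run with $H_k=I$.}
\label{tab}
\begin{tabular}{ll}
\toprule
Method & Complexity\\
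\midrule
Accelerated full gradient \cite{nesterov} & $\cO(n+n\epsilon^{-1/2})$\\
KatyushaX \cite{katx} & $\cO(n+n^{3/4}\epsilon^{-1/2})$\\
SpiderSQN-M, parameters of \cite{zhang} (Remark~\ref{rem:orig}) & $\Omega(n+n^{1/2}\epsilon^{-1})$\\
Any fading scheme, SPIDER or SVRG (Theorem~\ref{thm:lower}) & $\Omega(n+n^{2/3}\epsilon^{-2/3})$\\
SpiderSQN-M, fading schedule (Theorem~\ref{thm:A}) & $\cO(n\log n+n^{2/3}\epsilon^{-2/3})$\\
SpiderSQN-M, synchronized schedule (Theorem~\ref{thm:B}) & $\cO(n+n^{3/4}\epsilon^{-1/2}\sqrt{\log n})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. The symbols $\lesssim$ and $\cO$ hide absolute constants.

\begin{definition}
An SFO call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A random point $x$ is an $\epsilon$-solution if $\E f(x)-f^*\le\epsilon$, where $f^*=\min f$.
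\end{definition}
\begin{assumption}\label{as1}
The average $f$ is convex and has a minimizer $x^*$ with $|x_0-x^*|\le R$.
\end{assumption}
\begin{assumption}\label{as2}
Each $f_i$ is differentiable, and both $f_i+\frac\ell2|\cdot|^2$ and $\frac L2|\cdot|^2-f_i$ are convex. Here $L>0$ and $0\le\ell\le L$.
\end{assumption}
The case $\ell=L$ is the individual smoothness assumed in \cite{zhang}. The case $\ell=0$ is that of convex components.

\subsection{Variance Reduction for Convex Sums}
Fix a horizon $K$ and a set $\cE\subseteq\{0,\dots,K-1\}$ of \emph{refresh times} with $0\in\cE$. Let $j(k)$ be the last refresh time not exceeding $k$. An \emph{epoch} consists of the indices with a common value of $j(k)$. At query points $z_k$, the estimators are
\begin{equation}\label{est}
v_k=\begin{cases}\nabla f(z_k),&k\in\cE,\\
\nabla f_{\xi_k}(z_k)-\nabla f_{\xi_k}(z_{k^-})+v_{k^-},&k\notin\cE.\end{cases}
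\end{equation}
Here $f_{\xi_k}$ is the average of $b_k\ge1$ components drawn independently and uniformly. SPIDER takes $k^-=k-1$, and SVRG \cite{svrg} takes $k^-=j(k)$. The number of SFO calls lies between $T$ and $2T$, where
\[
T=n|\cE|+\sum_{k\notin\cE}b_k .
\]

For convex components, the optimal complexity is $n+\sqrt{nLR^2/\epsilon}$ up to logarithmic factors \cite{kat,varag,ws}. Unaccelerated methods for nonconvex components were analysed in \cite{shalev,ay}, and the product $L\ell$ already appears in \cite{ay}. KatyushaX \cite{katx} extrapolates between SVRG epochs and needs $\cO(n+n^{3/4}\sqrt{LR^2/\epsilon})$ calls. Under average smoothness this is optimal among linear-span methods \cite{zg}.

\subsection{The Damped L-BFGS Direction}\label{sec:qn}
The rule of \cite{wang} has a parameter $\delta>0$. Given a displacement $s$ and a gradient difference $\bar y$, it sets $\gamma=\max\{|\bar y|^2/\ip{s}{\bar y},\delta\}$, with $\gamma=\delta$ if the quotient is undefined. If $\ip{s}{\bar y}<\gamma|s|^2/4$, it forms the convex combination $\hat y$ of $\bar y$ and $\gamma s$ for which $\ip{s}{\hat y}=\gamma|s|^2/4$. Otherwise $\hat y=\bar y$. The resulting L-BFGS matrix $H_k$ satisfies $H_k\hat y=s$ for the newest pair. We call $(s,\bar y)$ a \emph{mini-batch secant pair} if $s\ne0$ and $\bar y=\nabla f_\xi(x+s)-\nabla f_\xi(x)$ for some point $x$ and batch $\xi$.

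An arbitrary varying matrix $H_k$ acts like a relative gradient error, which is an obstacle to acceleration in its own right \cite{vg}. To isolate the effect of the estimator, we take $H_k=I$ except in Corollary~\ref{cor:qn}.

\subsection{Momentum with Stochastic Gradients}
The momentum schemes of \cite{zhang} come from \cite{gl,boost,zhou}. Nitanda \cite{nitanda} applied Nesterov momentum inside SVRG epochs. The closest positive result is due to Driggs, Ehrhardt and Sch\"onlieb \cite{driggs}. For convex components they prove $\cO(1/K^2)$ rates, with constants depending on $n$, for momentum applied at every step. Their framework covers SVRG and SARAH with randomly timed refreshes.

Known negative results on stochastic momentum \cite{kidambi,assran,morwani} concern gradients without variance reduction. We are not aware of an earlier result showing that momentum with a variance-reduced estimator has the exponent $2/3$.

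\section{SpiderSQN with General Momentum Schemes}
\subsection{Fading Momentum}
Algorithm~\ref{alg} is SpiderSQN-M with its parameters left free. Our $\alpha_k$ is the coefficient denoted $\alpha_{k+1}$ in \cite{zhang}.

\begin{algorithm}[h]
\caption{SpiderSQN-M with a general schedule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y_0=x_0$, batch size $b$, epoch length $q$, $\alpha_k\in[0,1]$, $0\le\beta_k\le\lambda_k$.
\FOR{$k=0,\dots,K-1$}
\STATE $z_k=(1-\alpha_k)y_k+\alpha_kx_k$.
\STATE Form the SPIDER estimate $v_k$ by \eqref{est}, with $b_k=b$ and a refresh whenever $q$ divides $k$.
\STATE $x_{k+1}=x_k-\lambda_kH_kv_k$ and $y_{k+1}=z_k-\beta_kH_kv_k$.
\ENDFOR
\ENSURE $y_K$.
\end{algorithmic}
\end{algorithm}

The lower bound covers a larger family, which allows any number of momentum buffers.
\begin{definition}\label{def:mom}
A \emph{momentum method} starts at $z_0=x_0$, uses either estimator in \eqref{est}, updates
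\begin{equation}\label{lin}
z_{k+1}=z_k-\sum_{j=0}^kw_{kj}v_j\qquad(0\le k<K),
\end{equation}
and outputs $z_K$. The weights $w_{kj}$ are nonnegative and not all zero. The weights, batch sizes and refresh times are fixed in advance, and may depend on $n,L,\ell,R,K$.
\end{definition}
With $H_k=I$, Algorithm~\ref{alg} has the weights
\begin{equation}\label{weights}
w_{kj}=\beta_k\mathbf 1_{j=k}+\alpha_{k+1}(\lambda_j-\beta_j)\prod_{i=j+1}^k(1-\alpha_i).
\end{equation}
The outputs $y_K$ and $x_K$ correspond to $\alpha_K=0$ and $\alpha_K=1$. In all cases $\sum_kw_{kj}\le\lambda_j$.

\begin{definition}\label{def:fading}
Let $\Lambda\ge1$. A momentum method is \emph{$\Lambda$-fading} if $K\ge2$, no two refresh times are consecutive, and there are numbers $0\le\bar w_{kj}\le w_{kj}$ with $\sum\bar w_{kj}\ge\Lambda^{-1}\sum w_{kj}$ such that
\begin{itemize}
\item[(F1)] $\bar w_{kj}\le\bar w_{k'j'}$ whenever $j\le j'\le k'\le k$;
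\item[(F2)] $\bar w_{kk}\le\Lambda\bar w_{jj}$ whenever $|j-k|=1$.
\end{itemize}
We say \emph{fading} when $\Lambda$ is a fixed constant.
\end{definition}
By (F1), the weight of a gradient does not grow with time, and an older gradient never outweighs a newer one. By (F2), the immediate step size does not jump. Multiplying all weights by a positive number preserves the definition, so the step sizes may be arbitrarily large. The class contains the following schemes, provided no two refreshes are consecutive.
\begin{itemize}
\item Algorithm~\ref{alg} with nonincreasing $\alpha_k$ and nondecreasing $\lambda_k-\beta_k$, if consecutive $w_{kk}$ are comparable. This covers the iterationwise and epochwise diminishing coefficients of \cite{zhang} with growing $\lambda_k$.
\item Heavy ball and Nesterov momentum with constant parameters.
\item Algorithm~\ref{alg} with constant $\beta$, arbitrary $\alpha_k\in[0,1]$ and $\lambda_k\le3\beta$; take $\bar w_{kj}=\beta\mathbf 1_{j=k}$. This covers the three schedules analysed in \cite{zhang}, if the value $2$ taken by their restart coefficient is truncated to $1$.
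\end{itemize}

\subsection{A Fading Schedule}
Let $c\in(0,1/8]$ be a small absolute constant, and put
\[
\tau=\frac cq\min\Big\{\frac1L,\sqrt{\frac{b}{L\ell K}}\Big\},
\]
where the second entry is $+\infty$ if $\ell=0$. Starting from $A_{-1}=1/L$, define
\begin{equation}\label{schedA}
\lambda_k=\min\Big\{\frac{cA_{k-1}}q,\sqrt{\tau A_{k-1}}\Big\},\quad A_k=A_{k-1}+\lambda_k,\quad
\alpha_k=\frac{\lambda_k}{A_k},\quad\beta_k=4q\alpha_k\lambda_k .
\end{equation}
After a geometric warm-up, similar in purpose to that of \cite{varag}, $\lambda_k$ grows linearly as in Nesterov's method. The gradient step $\beta_k$, however, is $4q$ times its customary value $\alpha_k\lambda_k$. The extra descent pays for the bias of SPIDER.

\subsection{A Schedule Synchronized with the Refreshes}
The second schedule follows the principle of KatyushaX \cite{katx} and extrapolates only between epochs. An error of SPIDER made early in an epoch persists until the epoch ends, so the inner steps start small and grow geometrically. Put
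\[
\eta=\frac{\sqrt n}{8L\ln n},\qquad t_i=\eta\,n^{i/q-1}\quad(0\le i\le q),\qquad\theta_l=\frac2{l+160}.
\]
Let $\omega_0=t_1$ and $\omega_i=t_{i+1}-t_i$ for $1\le i<q$. For $k=lq+i$ with $0\le i<q$, set
\begin{equation}\label{schedB}
\alpha_k=\theta_l\mathbf 1_{i=0},\qquad\beta_k=t_{i+1}-t_i,\qquad\lambda_k=\frac{\omega_i}{80\,\theta_l}.
\end{equation}
Since $\lambda_k\ge\beta_k$, this is a momentum method in the sense of Definition~\ref{def:mom}.

\section{Convergence Analysis}
All proofs are in the appendices.

\subsection{Convergence of the Two Schedules}
\begin{theorem}\label{thm:A}
There are absolute constants $c,c_1>0$ with the following property. Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $K\ge c_1q\log(2q)$ be a multiple of $q$. Then Algorithm~\ref{alg} with $H_k=I$ and schedule \eqref{schedA} satisfies
\[
\E f(y_K)-f^*\lesssim\frac{qLR^2}{K^2}+\frac{q\sqrt{L\ell}\,R^2}{\sqrt b\,K^{3/2}} .
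\]
The method is $2$-fading if $q\ge2$. For $1\le b\le n$ and $q=\lceil n/b\rceil$, it finds an $\epsilon$-solution with
\begin{equation}\label{costA}
T\lesssim n\log n+\sqrt{\frac{nbLR^2}{\epsilon}}+\Big(\frac{n\sqrt{L\ell}\,R^2}{\epsilon}\Big)^{2/3}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:B}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $1\le b\le\sqrt n$ and $q=\lceil n/b\rceil$. After $N\ge1$ epochs, Algorithm~\ref{alg} with $H_k=I$ and schedule \eqref{schedB} satisfies
\[
\E f(y_{Nq})-f^*\lesssim\frac{LR^2\log n}{\sqrt n\,N^2}.
\]
It therefore finds an $\epsilon$-solution with $T\lesssim n+n^{3/4}\sqrt{LR^2\log n/\epsilon}$.
\end{theorem}

\begin{remark}
For $\ell=0$ and $b=1$, the bound \eqref{costA} is $\cO(n\log n+\sqrt{nLR^2/\epsilon})$. Thus a fading schedule does reach the order $n^{1/2}\epsilon^{-1/2}$ when every component is convex. The next theorem shows that it cannot do so for any fixed $\ell>0$.
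\end{remark}

\subsection{The Lower Bound}
For a momentum method, define the row sums, column sums and total weight
\[
m_k=\sum_{j=0}^kw_{kj},\qquad h_j=\sum_{k=j}^{K-1}w_{kj},\qquad G=\sum_km_k=\sum_jh_j .
\]
Under a constant unit gradient, step $k$ has length $m_k$ and the whole path has length $G$. The number $h_j$ is the influence of $v_j$ on the output. We define the \emph{lag} of the method as
\[
D=\frac1{G^2}\sum_{i=0}^{K-1}h_i\sum_{k=j(i)}^{i-1}m_k\in[0,1].
\]
It is the distance from the last exact gradient, averaged according to influence and expressed as a fraction of the path.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $0<\ell\le L$ and $\varsigma=\min\{\sqrt{L\ell},\sqrt n\,\ell\}$. For every momentum method there are quadratics $f_1,\dots,f_n$ on $\RR$ that satisfy Assumptions~\ref{as1} and~\ref{as2} and for which
\begin{equation}\label{low1}
\E f(z_K)-f^*\ge\frac{\varsigma R^2D}{300\sqrt T}.
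\end{equation}
If the method is $\Lambda$-fading, then on the same instance
\begin{equation}\label{low2}
\E f(z_K)-f^*\ge\frac{n\,\varsigma R^2}{60000\,\Lambda^6\,T^{3/2}} .
\end{equation}
\end{theorem}

The exponent has a simple explanation. A fading method that covers distance $R$ in $N$ epochs collects its gradients at distance about $R/N$ from the last refresh. Components with curvatures of both signs turn this distance into noise of effective size $\varsigma R/N$, even where $f$ is almost flat. With $T$ samples this costs $\varsigma R^2/(N\sqrt T)$, and $N\le T/n$.

\begin{corollary}\label{cor:tight}
Let $L/n\le\ell\le L$ and $\Lambda\ge2$. Let $T^*$ be the least $T$ for which some $\Lambda$-fading SPIDER method finds an $\epsilon$-solution of every problem satisfying Assumptions~\ref{as1} and~\ref{as2}. Then
\[
n+\Lambda^{-4}\Big(\frac{n\sqrt{L\ell}\,R^2}{\epsilon}\Big)^{2/3}\ \lesssim\ T^*\ \lesssim\ n\log n+\Big(\frac{n\sqrt{L\ell}\,R^2}{\epsilon}\Big)^{2/3}.
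\]
Schedule \eqref{schedA} attains the upper bound for every $1\le b\le\sqrt{n\ell/L}$.
\end{corollary}
For $\ell=L$ this range includes the choice $b\approx q\approx\sqrt n$ of \cite{zhang}.

\begin{corollary}\label{cor:qn}
Replace $v_j$ by $H_jv_j$ in the update \eqref{lin} of a $\Lambda$-fading method. Let $H_j$ be produced by damped L-BFGS with parameter $\delta$, any memory size at least one, and mini-batch secant pairs, with $H_j=4I/\delta$ until a pair is available. Then there is a convex average of $L$-smooth quadratics on which \eqref{low2} holds with $\varsigma=\min\{L,\delta/4\}$.
\end{corollary}

\begin{remark}
Secant pairs are used in \cite{wang} and in the proof of the eigenvalue bounds in \cite{zhang}. The main text of \cite{zhang} sets $\bar y=v_k-v_{k-1}$, which need not give a secant pair at a refresh or under momentum. Corollary~\ref{cor:qn} does not cover that reading. Theorem~\ref{thm:lower} still limits any analysis that uses only eigenvalue bounds on $H_k$, because a constant multiple of $I$ satisfies such bounds.
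\end{remark}

\begin{remark}\label{rem:orig}
The proof of Theorem~\ref{thm:lower} also gives $\E f(z_K)-f^*\gtrsim R^2\min\{L,1/G\}$. The momentum parameters of \cite{zhang} have $G\le3K/L$ and batch size $\sqrt n$, so they need $\Omega(\sqrt nLR^2/\epsilon)$ calls. Retuning within the fading class improves the exponent of $1/\epsilon$ from $1$ to $2/3$, and no further.
\end{remark}

\section{Conclusion}
On convex sums of smooth nonconvex functions, SPIDER with optimally tuned fading momentum has complexity of order $(n/\epsilon)^{2/3}$, up to an additive $\cO(n\log n)$. The same iteration recovers $\epsilon^{-1/2}$ when its momentum is synchronized with the full gradients. By \eqref{low1}, a small lag is necessary for any momentum method to do so.

Our lower bounds concern expected suboptimality, sampling with replacement and predetermined nonnegative weights. They do not address adaptive restarts or guarantees that hold only with constant probability. We also leave open whether the logarithms in Theorems~\ref{thm:A} and~\ref{thm:B} are needed.

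\appendix
\section{Proof of Theorem~\ref{thm:A}}
In this appendix and the next, we normalize $L=1$, $x^*=0$, $f^*=0$ and $R=|x_0|$. Write
\[
g_k=\nabla f(z_k),\qquad e_k=v_k-g_k,\qquad\chi_k=\E\ip{e_k}{v_k}.
\]
Within an epoch, $e_k$ is a martingale that starts at zero \cite{sarah,spider}. It is therefore orthogonal in expectation to every vector known at the start of the epoch, and
\begin{equation}\label{mart}
\E\ip{e_k}{v_i}=\chi_i\qquad(j(k)\le i\le k).
\end{equation}
The sample space is finite, so all expectations are finite. Until $c$ is fixed at the end of the proof, hidden constants do not depend on it.

\subsection{Auxiliary Lemmas}
In \eqref{schedA}, $\lambda_k$ is nondecreasing and $\alpha_k$ is nonincreasing. Moreover,
\begin{equation}\label{facts}
\alpha_k\le\frac cq,\qquad\alpha_k\lambda_k\le\tau,\qquad\beta_k\le4q\tau\le4c,\qquad
\frac{\lambda_{k+1}}{\lambda_k}\le\frac{A_k}{A_{k-1}}\le1+\frac cq .
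\end{equation}
Hence $A_k$ and $\lambda_k^2$ change by a factor less than $2$ over any $q+1$ steps. The ratio $\beta_k/\lambda_k=4q\alpha_k\le1/2$ is nonincreasing, so $\mu_k:=\lambda_k-\beta_k$ is positive and nondecreasing. Thus the weights \eqref{weights} satisfy (F1). Since $\beta_k\le w_{kk}\le\frac54\beta_k$ and $\frac89\le\beta_{k+1}/\beta_k\le(\frac98)^2$, they satisfy (F2) with $\Lambda=2$.

For the analysis, define $z_K$ using the value of $\alpha_K$ in \eqref{schedA}. Put $p_k=x_k-y_k$ and $\Delta_k=z_k-z_{k-1}$. Then
\begin{equation}\label{prec}
p_0=0,\qquad p_{k+1}=(1-\alpha_k)p_k-\mu_kv_k,\qquad\Delta_k=\alpha_kp_k-\beta_{k-1}v_{k-1}.
\end{equation}
For $1\le k\le K$, let $\psi_k=g_k-g_{k-1}$ if $q$ divides $k$, and $\psi_k=v_k-v_{k-1}$ otherwise. Since $\Delta_k$ is known before the $k$th batch is drawn,
\[
d_k:=\E\ip{\psi_k}{\Delta_k}=\E\ip{g_k-g_{k-1}}{\Delta_k}\ge0 .
\]
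With $B_k=A_k\beta_k=4q\lambda_k^2$ and $B_{-1}=B_0$, define
\[
S=\sum_{k=0}^{K-1}\lambda_k^2\|v_k\|^2,\quad C=\sum_{k=0}^{K-1}\lambda_k^2|\chi_k|,\quad
P=\sum_{k=0}^{K-1}A_kd_{k+1},\quad V=\sum_{k=0}^{K-1}B_k\|\psi_{k+1}\|^2 .
\]
For a refresh time $j$, let $C_j,P_j,V_j$ be the same sums over $j\le k<j+q$. Finally, put $X=\max_{0\le k\le K}\|x_k\|^2$ and $U=S+X/q$.

The first lemma is the standard estimate for Nesterov's method \cite{gl}, with the bias terms retained.
\begin{lemma}\label{l1}
$A_{K-1}\E f(y_K)+qU\lesssim R^2+qC$.
\end{lemma}
\begin{proof}
Smoothness and $\beta_k\le1/2$ give $f(y_{k+1})\le f(z_k)-\frac34\beta_k|v_k|^2+\beta_k\ip{e_k}{v_k}$. Since $\lambda_kx_k=A_kz_k-A_{k-1}y_k$, convexity gives $\lambda_k\ip{g_k}{x_k}\ge A_kf(z_k)-A_{k-1}f(y_k)$. Expanding $|x_{k+1}|^2$, we obtain
\[
A_kf(y_{k+1})+\tfrac12|x_{k+1}|^2+2q\lambda_k^2|v_k|^2\le A_{k-1}f(y_k)+\tfrac12|x_k|^2+B_k\ip{e_k}{v_k}-\lambda_k\ip{e_k}{x_k}.
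\]
By \eqref{mart}, $-\E\ip{e_k}{x_k}=\sum_{i=j(k)}^{k-1}\lambda_i\chi_i$. Summing and using $f(x_0)\le R^2/2$, we get for every $t\le K$
\[
A_{t-1}\E f(y_t)+\tfrac12\|x_t\|^2+2q\sum_{k<t}\lambda_k^2\|v_k\|^2\le R^2+6qC .\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
For $k<K$ we have $B_k\|e_k\|^2\le2V_{j(k)}$. Moreover, $C\le\sqrt{SV}$ and $V\lesssim cP+c^2U$.
\end{lemma}
\begin{proof}
The increments of $e_k$ are the conditionally centered $\psi_i$, so $\|e_k\|^2\le\sum_{j(k)<i\le k}\|\psi_i\|^2$. This gives the first claim. It follows that $\sum_k\lambda_k^2\|e_k\|^2\le V/2$, and the Cauchy--Schwarz inequality gives the second.

The function $f_i+\frac\ell2|\cdot|^2$ is convex and $(1+\ell)$-smooth. By cocoercivity of its gradient, $\psi=\nabla f_i(x+\Delta)-\nabla f_i(x)$ satisfies $|\psi|^2\le(1-\ell)\ip{\psi}{\Delta}+\ell|\Delta|^2$. Cocoercivity of $\nabla f$ gives $\|g_k-g_{k-1}\|^2\le d_k$. Averaging $b$ independent samples therefore yields
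\[
\|\psi_k\|^2\le d_k+\frac\ell b\|\Delta_k\|^2,
\]
and this also holds when $q$ divides $k$. The terms $d_k$ contribute at most $4cP$ to $V$.

By \eqref{prec}, $p_k=\sum_{j<k}a_j(x_{j+1}-x_j)$ with $a_j=(1-\beta_j/\lambda_j)\prod_{i=j+1}^{k-1}(1-\alpha_i)$. These coefficients lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts gives $\|p_k\|\le2\sqrt X$. Using \eqref{facts}, \eqref{prec} and $q\le K$,
\[
\frac\ell b\sum_{k=1}^KB_{k-1}\|\Delta_k\|^2\lesssim\frac\ell b\,q\tau^2(KX+q^2S)\le\frac{\ell q^2\tau^2K}{b}\,U\le c^2U .\qedhere
\]
\end{proof}

It remains to bound $P$, the curvature met along the path. The next lemma is a discrete, stochastic counterpart of the dissipation caused by Hessian-driven damping \cite{attouch}. Its main difficulty is the jump of $v_k$ at a refresh.

\begin{lemma}\label{l3}
$P\lesssim U+C+V$.
\end{lemma}
\begin{proof}
\emph{Step 1: a potential.} Put $M_k=A_{k-1}\alpha_kp_k=\lambda_k(1-\alpha_k)p_k=\lambda_k(x_k-z_k)$. Then
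\[
A_{k-1}\Delta_k=M_k-B_{k-1}v_{k-1},\qquad M_k-M_{k+1}=\lambda_k\mu_kv_k+(\lambda_k-A_k\alpha_{k+1})p_{k+1}.
\]
Monotonicity of $\alpha_k$ and $\lambda_k$ gives $\lambda_k\ge A_k\alpha_{k+1}=\lambda_{k+1}(1-\alpha_{k+1})\ge\lambda_k(1-\alpha_{k+1})$. Hence
\begin{equation}\label{Minc}
\|M_{k+1}-M_k\|\le\lambda_kr_k,\qquad r_k:=\lambda_k\|v_k\|+\alpha_{k+1}\|p_{k+1}\| .
\end{equation}
Convexity of $|\cdot|^2$ in \eqref{prec} gives $\alpha_{k+1}|p_{k+1}|^2\le(\alpha_k-\alpha_k^2)|p_k|^2+\lambda_k^2|v_k|^2$. Summing shows that $\sum_{k\le K}\alpha_k^2\|p_k\|^2\le S$. So the numbers $S_j:=\sum_{k=j}^{j+q-1}r_k^2$ satisfy $\sum_{j\in\cE}S_j\le4S$. Unrolling \eqref{prec} back to a refresh time $j$ and using \eqref{mart} also gives
\begin{equation}\label{eM}
|\E\ip{e_{k-1}}{M_k}|\le2C_j\qquad(j<k\le j+q).
\end{equation}

For a random vector $v$, define $\Phi_k(v)=\frac12B_{k-1}\|v\|^2-\E\ip{M_k}{v}$. By \eqref{facts}, $0\le B_{k-1}-B_{k-2}\le\lambda_{k-1}^2$. Together with \eqref{Minc}, this gives the first of the following relations. The second follows by expanding the square.
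\begin{align}
|\Phi_k(v_{k-1})-\Phi_{k-1}(v_{k-1})|&\le2r_{k-1}^2,\label{pot1}\\
\Phi_k(v_{k-1}+\psi_k)-\Phi_k(v_{k-1})&=-A_{k-1}d_k+\tfrac12B_{k-1}\|\psi_k\|^2.\label{pot2}
\end{align}

\emph{Step 2: the gradient at a refresh.} Put $\Gamma_t=B_{t-1}\|g_t\|^2$. We claim that
\begin{equation}\label{point}
\Gamma_j\lesssim P_j+S_j+C_j\qquad(j\in\cE).
\end{equation}
Let $j<k\le j+q$. Inside the epoch $v_{i-1}+\psi_i=v_i$, so \eqref{pot1} and \eqref{pot2} give $\Phi_k(v_{k-1})\ge\Phi_j(g_j)-P_j-2S_j$. Therefore
\[
\E\ip{v_{k-1}}{M_k-B_{k-1}v_{k-1}}\le-\Phi_k(v_{k-1})\le-\tfrac12\Gamma_j+\E\ip{M_j}{g_j}+P_j+2S_j .
\]
Write $g_k-g_j=(g_k-g_{k-1})+v_{k-1}-e_{k-1}-g_j$ and use \eqref{eM}. This gives
\begin{align*}
A_{k-1}\E\ip{g_k-g_j}{\Delta_k}\le{}&-\tfrac12\Gamma_j+2(P_j+S_j+C_j)+B_{k-1}|\chi_{k-1}|\\
&+\|g_j\|\big(\|M_k-M_j\|+B_{k-1}\|v_{k-1}\|\big).
\end{align*}
Average over $j<k\le j+q$ with weights proportional to $1/A_{k-1}$. Each weight is at most $2/q$. The left side becomes nonnegative, because convexity gives
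\[
\sum_{k=j+1}^{j+q}\ip{g_k-g_j}{\Delta_k}\ge f(z_{j+q})-f(z_j)-\ip{g_j}{z_{j+q}-z_j}\ge0 .
\]
The average of $B_{k-1}|\chi_{k-1}|$ is at most $8C_j$. By \eqref{Minc} and Cauchy--Schwarz, the average of the last bracket is $\cO(\lambda_j\sqrt{qS_j})$. Hence $\Gamma_j\lesssim P_j+S_j+C_j+\sqrt{\Gamma_jS_j}$, which implies \eqref{point}.

\emph{Step 3: summation.} At $t=j+q$ we have $v_{t-1}+\psi_t=g_t+e_{t-1}$. By \eqref{eM} and Lemma~\ref{l2},
\[
\Phi_t(g_t)-\Phi_t(g_t+e_{t-1})\le B_{t-1}\|g_t\|\|e_{t-1}\|+2C_j\le\sqrt{2\Gamma_tV_j}+2C_j .
\]
Add these inequalities to \eqref{pot1} and \eqref{pot2} over all epochs, and apply Cauchy--Schwarz and \eqref{point}:
\[
P+\Phi_K(g_K)\le\Phi_0(g_0)+\cO\Big(S+C+V+\sqrt{V(\Gamma_K+P+S+C)}\Big).
\]
Here $\Phi_0(g_0)=2q\lambda_0^2|g_0|^2\le R^2/q\le U$. Since $\ip{g_K}{z_K}\ge0$,
\[
\Phi_K(g_K)\ge\tfrac12\Gamma_K-\lambda_K\|x_K\|\|g_K\|\ge\tfrac14\Gamma_K-\cO(X/q).
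\]
Young's inequality now absorbs $\Gamma_K$ and $P$ from the square root into the left side.
\end{proof}

\subsection{Completion of the Proof}
Lemmas~\ref{l2} and~\ref{l3}, together with $C\le U+V$, give $V\lesssim c(U+V)$. For small $c$ this implies $V\lesssim cU$, and hence $C\lesssim\sqrt c\,U$. Fix $c$ so small that the term $qC$ in Lemma~\ref{l1} is absorbed by $qU$. Then $\E f(y_K)\lesssim R^2/A_{K-1}$.

The first entry of the minimum in \eqref{schedA} is active only while $A_{k-1}\le\tau q^2/c^2\le q/c$. During that time $A_k$ grows by the factor $1+c/q$, so this phase lasts $\cO(q\log(2q))$ steps. Afterwards $\sqrt{A_k}\ge\sqrt{A_{k-1}}+\sqrt\tau/3$. For $c_1$ large enough we get $A_{K-1}\ge\tau K^2/36$, which gives the error bound.

If $b\le n$ and $q=\lceil n/b\rceil$, then $T\le2bK$ and $bq\le2n$. Accuracy $\epsilon$ is reached with
\[
K\lesssim q\log(2q)+\sqrt{qR^2/\epsilon}+(q^2\ell/b)^{1/3}(R^2/\epsilon)^{2/3},
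\]
and \eqref{costA} follows.\qed

\section{Proof of Theorem~\ref{thm:B}}
Every component is $1$-smooth, and $q\ge\sqrt n>\ln n$. Put $\rho=n^{1/q}-1\le2\ln n/q\le2$. Then $t_{i+1}-t_i=\rho t_i\le\rho\eta\le1/4$.

The next lemma shows that one epoch acts like a gradient step of length of order $\eta$. The analogous statement for SVRG is the key step of \cite{katx}. We index the epoch by $i=0,\dots,q-1$ and condition on its past. Thus $z_{i+1}=z_i-\beta_iv_i$, where $z_q$ denotes the point $y$ at the end of the epoch.

\begin{lemma}\label{l4}
Let $\cG=\sum_{i<q}\omega_iv_i$. For every fixed $u$,
\[
\eta\big(\E f(z_q)-f(u)\big)\le\E\ip{\cG}{z_0-u}-\tfrac1{160}\|\cG\|^2 .
\]
\end{lemma}
\begin{proof}
For $0\le k<q$, smoothness gives the first inequality below. Convexity and \eqref{mart} give the second.
\begin{align*}
\E f(z_q)-\E f(z_k)&\le-\sum_{i\ge k}\beta_i\big(\tfrac12\|v_i\|^2-\chi_i\big),\\
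\E f(z_k)-f(u)&\le\E\ip{v_k}{z_0-u}-\sum_{i<k}\beta_i\big(\E\ip{v_k}{v_i}-\chi_i\big).
\end{align*}
Add them, multiply by $\omega_k$, and sum over $k$. We have $\sum_{k\le i}\omega_k=t_{i+1}$, $t_q=\eta$, and $\omega_k=\beta_k$ for $k\ge1$. With $W=\sum_i\beta_iv_i$ and $Q=\sum_it_i\beta_i\|v_i\|^2$, the result is
\begin{equation}\label{epochB}
\eta\big(\E f(z_q)-f(u)\big)\le\E\ip{\cG}{z_0-u}-\tfrac12\|W\|^2-\tfrac12Q+\eta\sum_i\beta_i\chi_i .
\end{equation}
The martingale property gives $\|e_i\|^2\le b^{-1}\sum_k\beta_k^2\|v_k\|^2=\rho Q/b$. Cauchy--Schwarz gives $\sum_i\beta_i\|v_i\|\le\sqrt{q\rho Q}$. Since $qb\ge n$, the last term of \eqref{epochB} is at most $\eta\rho\sqrt{q/b}\,Q\le Q/4$.

It remains to compare $\cG=W+t_0g_0$ with $W$. Let $i_1\le q$ be the first index with $t_{i_1}\ge2t_0$. Then $t_0\le\sum_{i<i_1}\beta_i\le5t_0\le1$. Hence $J:=\sum_{i<i_1}\beta_i\|v_i\|\le\sqrt{5Q}$. For $i<i_1$, the equality $\E v_i=\E g_i$ gives
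\[
|g_0|\le|\E v_i|+\E|g_i-g_0|\le\|v_i\|+J .
\]
Multiplying by $\beta_i$ and summing over $i<i_1$ yields $t_0|g_0|\le2J$. Therefore
\[
\|\cG\|^2\le2\|W\|^2+40Q\le160\big(\tfrac12\|W\|^2+\tfrac14Q\big).\qedhere
\]
\end{proof}

We return to global indices. In the first epoch, take $u=0$. Then $0\le\eta\E f(y_q)\le R\|\cG\|-\|\cG\|^2/160$. It follows that $\eta\E f(y_q)\le40R^2$ and $\|x_q\|=\|x_0-\cG\|\le161R$.

In epoch $l\ge1$, take $u=(1-\theta_l)y_{lq}$. Then $z_{lq}-u=\theta_lx_{lq}$ and $f(u)\le(1-\theta_l)f(y_{lq})$. Since $x_{(l+1)q}=x_{lq}-\cG/(80\theta_l)$, Lemma~\ref{l4} gives
\[
\frac\eta{\theta_l^2}\E f(y_{(l+1)q})+40\|x_{(l+1)q}\|^2\le\frac{\eta(1-\theta_l)}{\theta_l^2}\E f(y_{lq})+40\|x_{lq}\|^2 .
\]
These inequalities telescope, because $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$. Hence $\E f(y_{Nq})\lesssim R^2/(\eta N^2)$. Each epoch adds at most $3n$ to $T$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
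\subsection{The Lag of a Fading Method}
\begin{lemma}\label{l5}
A $\Lambda$-fading method has $D\ge1/(200\Lambda^6|\cE|)$.
\end{lemma}
\begin{proof}
For $i\in\{1,\dots,K-1\}\setminus\cE$, put $\pi_i=\min\{m_{i-1},h_i\}$, and let $\Pi=\sum_i\pi_i$. We first show that $\Pi\ge G/(10\Lambda^3)$.

Consider a pair $(k,j)$ with $k\ge j+2$. At least one of $\lfloor(j+k)/2\rfloor$ and $\lfloor(j+k)/2\rfloor+1$ is not a refresh time. Choose such an index $i$; it satisfies $j<i\le k$. With $t=\min\{i-1-j,\,k-i\}$, condition (F1) gives
\[
\bar w_{kj}\le\min\{\bar w_{i-1,i-1-t},\,\bar w_{i+t,i}\}.
\]
For fixed $i$, the sum of the right side over $t$ is at most $\pi_i$. The difference $(k-i)-(i-1-j)$ lies in $\{-1,0,1,2\}$, so each $(i,t)$ arises from at most four pairs. These pairs therefore have total weight at most $4\Pi$.

By (F1), the remaining pairs have total weight at most $2\sum_j\bar w_{jj}$. Each $j$ is within distance one of a non-refresh index $i\in\{1,\dots,K-1\}$, and (F2) gives $\bar w_{jj}\le\Lambda^2\pi_i$. Each $i$ is used at most three times. Altogether, $G/\Lambda\le\sum\bar w_{kj}\le(4+6\Lambda^2)\Pi$, as required.

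In the definition of $D$, bound $h_i$ below by $\pi_i$ and $m_{k-1}$ below by $\pi_k$. Then
\[
DG^2\ge\sum_{i\notin\cE}\ \sum_{j(i)<k\le i}\pi_i\pi_k
\ge\frac12\sum_{j\in\cE}\Big(\sum_{i\notin\cE,\ j(i)=j}\pi_i\Big)^2\ge\frac{\Pi^2}{2|\cE|}.\qedhere
\]
\end{proof}

\subsection{The Hard Instance}
The argument is a bias--variance decomposition, of the kind used for momentum under additive noise in \cite{fb}. Here the noise is created by the motion of the method itself. By translation and scaling, take $x_0=R=1$.

Let $p=\lceil n\ell/(2L)\rceil$. Then $1\le p\le\max\{1,n\ell/L\}$ and $n-p\ge n/3$. Define
\[
\sigma_i=\frac{\ell(n-p)}{4p}\quad(i\le p),\qquad\sigma_i=-\frac\ell4\quad(i>p).
\]
These numbers have mean zero and lie in $[-\ell/4,L/2]$. Their variance is
\[
\varsigma_0^2=\frac{\ell^2(n-p)}{16p}\ge\frac{\varsigma^2}{48}.
\]
Set
\[
\nu=\min\Big\{\frac L2,\frac1{4G}\Big\},\qquad f_i(x)=\tfrac12(\nu+\sigma_i)x^2,\qquad f(x)=\tfrac12\nu x^2 .
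\]
Assumptions~\ref{as1} and~\ref{as2} hold.

\emph{The noise.} For $k\notin\cE$, let $\bar\sigma_k$ be the mean of the $\sigma_i$ over the batch $\xi_k$, and put $\zeta_k=\bar\sigma_k(z_k-z_{k^-})$. The $\zeta_k$ are martingale differences, and
\begin{equation}\label{noise}
\E\zeta_k^2=\frac{\varsigma_0^2}{b_k}\E(z_k-z_{k^-})^2\ge\frac{\varsigma_0^2}{b_k}(\E z_k-\E z_{k^-})^2 .
\end{equation}
By \eqref{est}, $v_i=\nu z_i+\sum_{k\notin\cE}\mathbf 1_{i\in F_k}\zeta_k$. For SPIDER, $F_k$ consists of the indices $i\ge k$ in the epoch of $k$. For SVRG, $F_k=\{k\}$. Put $h(F_k)=\sum_{i\in F_k}h_i$. In both cases, exchanging the order of summation gives
\begin{equation}\label{double}
\sum_{k\notin\cE}h(F_k)\sum_{l=k^-}^{k-1}m_l=DG^2 .
\end{equation}

\emph{The mean.} The numbers $\bar z_k=\E z_k$ obey \eqref{lin} with $v_j$ replaced by $\nu\bar z_j$. Since $\nu G\le1/4$, induction gives
\begin{equation}\label{mean}
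\tfrac34\le\bar z_k\le1,\qquad\bar z_k-\bar z_{k+1}\ge\tfrac34\nu m_k .
\end{equation}
In particular, $\E f(z_K)\ge9\nu/32$. If $\nu=L/2$, this proves \eqref{low1}, since $\varsigma\le L$ and $D\le1$. From now on let $\nu=1/(4G)$.

\emph{The variance.} By linearity, $z_K=\bar z_K+\sum_{k\notin\cE}u^{(k)}_K\zeta_k$. Here $u^{(k)}$ is the deterministic solution of \eqref{lin} that starts at zero and has $v_i$ replaced by $\nu u^{(k)}_i+\mathbf 1_{i\in F_k}$. Let $Z=\max_i|u^{(k)}_i|$. Because the weights are nonnegative, $Z\le h(F_k)+\nu GZ$, so $Z\le\frac43h(F_k)$. It follows that
\[
|u^{(k)}_K|=\Big|h(F_k)+\nu\sum_ih_iu^{(k)}_i\Big|\ge h(F_k)-\tfrac14Z\ge\tfrac23h(F_k).
\]
The $\zeta_k$ are orthogonal. Using \eqref{noise} and \eqref{mean}, then Cauchy--Schwarz with $\sum_{k\notin\cE}b_k\le T$, and finally \eqref{double}, we get
\[
\operatorname{Var}z_K\ge\frac{\varsigma_0^2\nu^2}4\sum_{k\notin\cE}\frac1{b_k}\Big(h(F_k)\sum_{l=k^-}^{k-1}m_l\Big)^2
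\ge\frac{\varsigma_0^2\nu^2D^2G^4}{4T}.
\]
Combining the mean and the variance,
\[
\E f(z_K)=\frac\nu2\big(\bar z_K^2+\operatorname{Var}z_K\big)\ge\nu\bar z_K\sqrt{\operatorname{Var}z_K}
\ge\frac{3\varsigma_0D}{128\sqrt T}\ge\frac{\varsigma D}{300\sqrt T}.
\]
This is \eqref{low1}. Lemma~\ref{l5} and $|\cE|\le T/n$ give \eqref{low2}.\qed

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $\ell\ge L/n$ we have $\varsigma=\sqrt{L\ell}$, so the lower bound follows from \eqref{low2} and $T\ge n$. Let $Y=(n\sqrt{L\ell}R^2/\epsilon)^{2/3}$. If $b\le\sqrt{n\ell/L}$, then $q=\lceil n/b\rceil\ge2$, and the middle term of \eqref{costA} is at most $n^{1/4}Y^{3/4}\le n+Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qn}]
The weights $4w_{kj}/\delta$ are $\Lambda$-fading. Take the instance of Theorem~\ref{thm:lower} for these weights, with both curvature bounds equal to $\min\{L,\delta/4\}$. Every mini-batch function is a scalar quadratic with curvature at most $\delta/4$. So every secant pair has $\bar y/s\le\delta/4$, and the rule of Section~\ref{sec:qn} gives $\gamma=\delta$ and $\hat y=\delta s/4$. In one dimension, the equation $H_j\hat y=s$ forces $H_j=4/\delta$. The iterates are therefore exactly those of the momentum method with weights $4w_{kj}/\delta$.
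\end{proof}

\begin{thebibliography}{99}\small
\bibitem{kat} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{katx} Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.
\bibitem{ay} Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.
\bibitem{assran} M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.
\bibitem{attouch} H. Attouch, J. Peypouquet and P. Redont. Fast convex optimization via inertial dynamics with Hessian driven damping. J. Differential Equations, 2016.
\bibitem{driggs} D. Driggs, M. J. Ehrhardt and C.-B. Sch\"onlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
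\bibitem{fb} N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. COLT, 2015.
\bibitem{garber} D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
\bibitem{gl} S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. Math. Programming, 2016.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
\bibitem{kidambi} R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR, 2018.
\bibitem{varag} G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.
\bibitem{morwani} D. Morwani, A. Meterez, P. Nair and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
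\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Doklady, 1983.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{nitanda} A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. NIPS, 2014.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{shalev} S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. ICML, 2016.
\bibitem{vg} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{wang} X. Wang, S. Ma, D. Goldfarb and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. SIAM J. Optimization, 2017.
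\bibitem{boost} Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. NeurIPS, 2019.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
\bibitem{zhang} Q. Zhang, F. Huang, C. Deng and H. Huang. Faster stochastic quasi-Newton methods. arXiv:2004.06479, 2020.
\bibitem{zg} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
\bibitem{zhou} Y. Zhou, Z. Wang, K. Ji, Y. Liang and V. Tarokh. Momentum schemes with stochastic variance reduction for nonconvex composite optimization. arXiv:1902.02715, 2019.
\end{thebibliography}
\end{document}
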